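# The Price of Affine Invariance: Tight Sample Bounds for Stochastic Frank–Wolfe

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ gradient samples of bounded variance, stochastic Frank–Wolfe methods minimize a smooth convex function at the rate $n^{-1/3}$, while projected stochastic gradient descent attains $n^{-1/2}$. The latter uses the Euclidean norm in which the assumptions hold; Frank–Wolfe never evaluates a norm. We show that this difference accounts for the entire gap. Consider all methods that know the feasible set but not the norm, with no limit on computation. For smoothness $L$, noise level $\sigma$ and unit diameter, their minimax error in high dimension is $\Theta(L/n+(L\sigma^2/n)^{1/3}+\sigma/\sqrt n)$. A tuning-free momentum Frank–Wolfe method attains it. In dimension $d$, with $L=\sigma=1$, the minimax error is $\tilde\Theta(\min\{n^{-1/3},d^{1/4}n^{-1/2}\})$. Thus no stepsize schedule, momentum rule or other affine-invariant modification improves the dimension-free rate. As a second consequence, the best factor within which an online learner can match the optimal preconditioner on an arbitrary convex set is $\tilde\Theta(d^{1/4})$.

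## 1 Introduction

The Frank–Wolfe (FW) method (Frank and Wolfe 1956) minimizes a smooth convex function $f$ over a compact convex set $K$ by solving linear problems over $K$. It needs no projections. It is also affine invariant, so its user never has to choose a norm (Jaggi 2013). Here, we determine what this second property costs when gradients are noisy.

The standard single-sample form of the method has two coupled iterates:
$$m_t=(1-\beta_t)m_{t-1}+\beta_t\,g(x_{t-1},Z_t),\tag{1}$$
$$x_t=(1-\alpha_t)x_{t-1}+\alpha_t v_t,\qquad v_t\in\arg\min_{v\in K}\langle m_t,v\rangle .\tag{2}$$
Here $g$ is an unbiased gradient estimate, the $Z_t$ are i.i.d., $x_0\in K$ and $m_0=0$.

Mokhtari, Hassani and Karbasi (2020) proved an $O(n^{-1/3})$ rate for the two-timescale choice $\alpha_t\asymp t^{-1}$, $\beta_t\asymp t^{-2/3}$. Growing minibatches give the same rate in terms of samples (Hazan and Luo 2016). On a spectral-norm ball, the recursion is Muon with weight decay (Pethick et al. 2025), and the same exponent appears in its analysis (Kovalev 2025).

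Two ways of reaching $n^{-1/2}$ are known. The first uses the Euclidean norm, either in projections (Lan 2012) or in proximal subproblems that are themselves solved by FW (Lan and Zhou 2016). The second assumes that the individual samples are smooth and applies variance reduction (Yurtsever, Sra and Cevher 2019; Zhang et al. 2020). This leaves a basic question: *under bounded variance alone, can any affine-invariant method beat $n^{-1/3}$?*

We now discuss the closest earlier results. The lower bounds of Jaggi (2013) and Lan (2013) count linear minimizations and do not concern samples. Guzmán and Nemirovski (2015) show that, with exact gradients, FW is nearly optimal on $\ell_\infty$ balls. Their instances are hard for every method, so they do not isolate the cost of invariance. The affine-invariant method of d'Aspremont, Guzmán and Jaggi (2018) builds a norm from $K$ and pays for the regularity of that norm. To our knowledge, no sample lower bound stronger than the statistical $n^{-1/2}$ was available for the question above.

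#### Our Contributions

We answer the question in the negative. Our lower bound covers every method that is not told the norm, even one that knows $K$ completely. In high dimension, it is tight up to absolute constants in $n$, $L$ and $\sigma$ simultaneously. We also find the dependence on the dimension, up to a factor $(\ln n)^{1/4}$.

The proof hides a branch of a tree inside a known polytope. Each branch comes with its own objective and its own Euclidean norm, in which that objective is well behaved. We adapt three existing devices: the chain function of Nemirovski (1994), the wall function of Bubeck et al. (2019), and the oracle of Arjevani et al. (2023), which discloses the next link of a chain only with small probability. The polytope and its branch-dependent norms are what allow these devices to exceed the $n^{-1/2}$ bound on smooth convex problems.

Two features of the result deserve mention.

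**Optimality without Tuning:** The choice $\alpha_t=\beta_t=2/(t+1)$ attains the high-dimensional minimax rate for all $L$ and $\sigma$ at once. Separating the two timescales is unnecessary.

**A Fourth Root of the Dimension:** Fixing the John ellipsoid of $K-K$ as the geometry gives the bound $\sqrt{d/n}$. The true dependence is $d^{1/4}/\sqrt n$, so the cube-root regime begins at $d\approx n^{2/3}$.

## 2 Main Result

Let $K\subset\mathbb R^d$ be compact and convex, and let $|\cdot|$ denote the standard Euclidean norm.

**Definition 1 (Admissible Norm).** For $H\succ0$, the norm $\|w\|=\|w\|_H=\sqrt{w^\top Hw}$ is *admissible* if $K$ has diameter at most $1$ in it. Its dual is $\|g\|_*=\sqrt{g^\top H^{-1}g}$.

An $(L,\sigma)$-*problem* on $K$ is a pair $(f,g)$ for which both assumptions below hold in one admissible norm.

$\mathcal A_1$ (Objective). $f$ is convex and differentiable, and $\|\nabla f(x)-\nabla f(x')\|_*\le L\|x-x'\|$ on $K$.

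$\mathcal A_2$ (Noise). For all $x\in K$, we have $\mathbb E\,g(x,Z)=\nabla f(x)$ and $\mathbb E\|g(x,Z)-\nabla f(x)\|_*^2\le\sigma^2$.

Unit diameter is a normalization. For diameter $D$, replace $L$ by $LD^2$ and $\sigma$ by $\sigma D$.

**Definition 2 (Norm-Free Method).** A *norm-free method* is given $K$, $L$, $\sigma$ and $n$. It chooses $n$ points of $K$ adaptively, possibly at random, and observes $g$ at each with a fresh sample. It then outputs a point $\hat x\in K$.

Let $\mathcal E_n(K)$ be the infimum, over norm-free methods, of the worst value of $\mathbb E f(\hat x)-\min_Kf$ over $(L,\sigma)$-problems on $K$. Set
$$\mathcal E_{n,d}=\sup_{K\subset\mathbb R^d}\mathcal E_n(K),\qquad r_n=\max\Big\{\frac Ln,\ \Big(\frac{L\sigma^2}{n}\Big)^{1/3},\ \frac{\sigma}{\sqrt n}\Big\}.$$
Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 3 (Main Result).** *Let $n\ge2$.*

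*(i) For all $L,\sigma\ge0$ and $d\ge Cn^2\ln n$,*
$$c\,r_n\le\mathcal E_{n,d}\le 11\,r_n .$$

*(ii) For $L=\sigma=1$ and every $d\ge1$,*
$$c\min\Big\{\frac1{n^{1/3}},\frac{(d/\ln n)^{1/4}}{\sqrt n}\Big\}\le\mathcal E_{n,d}\le11\min\Big\{\frac1{n^{1/3}},\frac{d^{1/4}}{\sqrt n}\Big\}.$$

#### Comments on Main Result

1. A method that is told the norm attains $O(L/n^2+\sigma/\sqrt n)$ on the same problems (Lan 2012). Without the norm, both acceleration and the square-root rate are lost.
2. Only gradient samples are counted. The method may solve any number of linear problems and project in any norm that it constructs.
3. The lower bounds concern the worst feasible set. This set depends on the parameters, but not on the method. Special sets, such as ellipsoids, are easier.

### 2.1 Tightness

The upper bounds in Theorem 3 come from two explicit methods.

**Proposition 4.** *Run (1)–(2) with $\alpha_t=\beta_t=2/(t+1)$. On every $(L,\sigma)$-problem,*
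$$\mathbb Ef(x_n)-\min_Kf\le\min_{h\in\{1,\dots,n\}}\Big(\frac{4Lh}{n}+\frac{3\sigma}{\sqrt h}\Big)\le11\,r_n .$$

*Proof.* See Appendix A. ∎

With exact gradients, this is the heavy-ball FW method of Li, Sadeghi and Giannakis (2021). The window length $h$ appears only in the analysis.

For the second method, we may assume that $K$ has interior points, by restricting to its affine hull. Let $H_0$ be the admissible matrix of largest determinant. Given $B>0$ and a vector $g_0$, choose $x_1\in\arg\min_{x\in K}\langle g_0,x\rangle$. On receiving $g_t$, set
$$H_t=H_{t-1}+\frac{(g_t-g_0)(g_t-g_0)^\top}{B^2},\qquad x_{t+1}=\arg\min_{x\in K}\Big\{\eta\langle g_t,x\rangle+\tfrac12\|x-x_t\|_{H_t}^2\Big\},\tag{3}$$
where $\eta=\sqrt2/(Bd^{1/4})$. This is an online Newton step (Hazan, Agarwal and Kale 2007), started from the minimum-volume ellipsoid around $K-K$. See Cutkosky (2020) for related full-matrix bounds on linear losses.

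**Proposition 5.** *Let $g_0$ be a gradient sample at any point of $K$. Run (3) with $g_t=g(x_t,Z_t)$ and $B=(L+2\sigma)\sqrt{n-1}$. The average of $x_1,\dots,x_{n-1}$ has expected error at most $2(L+2\sigma)d^{1/4}/\sqrt n$.*

*Proof.* See Appendix B. ∎

## 3 Applications

### 3.1 Frank–Wolfe Schedules

We first return to the usual setting, in which the assumptions hold in the standard norm.

**Corollary 6.** *Fix $n\ge2$ and any sequences $\alpha_t,\beta_t\in[0,1]$. In dimension $O(n^{2/3}\ln n)$, there is a set of standard diameter at most $1$ and a problem satisfying $\mathcal A_1$ and $\mathcal A_2$ in the standard norm, with $L=\sigma=1$, such that the following holds. For some starting point and tie-breaking rule, (1)–(2) has expected error at least $cn^{-1/3}$.*

*Proof.* Take the set from Theorem 3(ii), and fix a starting point and a tie-breaking rule. The recursion is norm-free, so its error is at least $cn^{-1/3}$ on some problem with admissible matrix $H$. Map points by $x\mapsto H^{1/2}x$ and gradients by $g\mapsto H^{-1/2}g$. This makes the norm standard and preserves all pairings $\langle g,x\rangle$. Hence it maps the run to a run of the same recursion with the same error. ∎

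The argument applies to every method that commutes with linear changes of variables. This includes minibatching, multiple momentum buffers, away steps, and stepsizes computed from observed pairings.

### 3.2 Adaptive Preconditioning

In online linear optimization, a learner plays $x_t\in K$ and then sees $g_t$. Its regret is $\max_{x\in K}\sum_{t\le n}\langle g_t,x_t-x\rangle$. The regret bound of online gradient descent, optimized in hindsight over the preconditioner and stepsize, is
$$B_n=\inf_{H\text{ admissible}}\Big(\sum_{t\le n}g_t^\top H^{-1}g_t\Big)^{1/2}.$$
Adaptive methods aim to compete with such bounds (Duchi, Hazan and Singer 2011). McMahan and Streeter (2010) obtained constant-factor guarantees for special sets, including boxes and ellipsoids, and left arbitrary feasible sets open.

Let $\kappa(K)$ be the infimum of those $\kappa$ for which some learner has regret at most $\kappa B_n$ on every sequence. It suffices to consider deterministic learners, since a randomized one can play its mean.

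**Corollary 7.** *For all large $d$,*
$$c\,(d/\ln d)^{1/4}\le\sup_{K\subset\mathbb R^d}\kappa(K)\le8d^{1/4}.$$

*Proof.* See Appendix B. ∎

## 4 Outline of Proof of the Main Result

We state an intermediate theorem and derive Theorem 3 from it. We then prove the intermediate theorem from three lemmas, whose proofs are in Appendices C–E.

**Theorem 8.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, let $k$ be a multiple of $4$ with $4\le k\le8n$, and let $d\ge C_0k^2\ln n$. Then some polytope $K\subset\mathbb R^d$ satisfies*
$$\mathcal E_n(K)\ge\frac{\varepsilon}{64},\qquad \varepsilon=\min\Big\{\frac{L}{245k},\ \frac{\sigma}{14}\sqrt{\frac{k}{8n-k}}\Big\},\tag{4}$$
*where the second entry is omitted if $k=8n$. The bound already holds for problems with $\|\nabla f\|_*\le L$.*

*Proof of Theorem 3.* Propositions 4 and 5 give the upper bounds.

For the lower bounds, we first recall why $\mathcal E_{n,d}\ge\sigma/(8\sqrt n)$. Take $K=[0,1]$ and $f_\pm(x)=\pm\sigma x/(2\sqrt n)$, with Gaussian noise of variance $\sigma^2$. The two transcript laws have relative entropy at most $1/2$, and hence total variation distance at most $1/2$. The two errors therefore sum to
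$$\frac{\sigma}{2\sqrt n}(\mathbb E_+\hat x+1-\mathbb E_-\hat x)\ge\frac{\sigma}{4\sqrt n}.$$

(i) If $L\le\sigma/\sqrt n$, then $r_n=\sigma/\sqrt n$ and we are done. If $\sigma\le L/n$, then $r_n=L/n$, and we apply Theorem 8 with $k=8n$. Otherwise, $k_*=(L^2n/\sigma^2)^{1/3}$ lies in $(1,n)$ and $r_n=L/k_*=\sigma\sqrt{k_*/n}$. Apply Theorem 8 with $k=4\lceil k_*\rceil\in[k_*,8k_*]$.

(ii) Let $k_0=\min\{n^{1/3},\sqrt{d/(C_0\ln n)}\}$. We need a lower bound of order $\sqrt{k_0/n}$. If $k_0<4$, the two-point bound suffices. Otherwise, apply Theorem 8 with $k=4\lfloor k_0/4\rfloor\ge k_0/2$, noting that $1/k\ge\sqrt{k/n}$. ∎

For the rest of this section, fix $n$ and $k$ as in Theorem 8, and put
$$\lambda=\frac1{8k},\qquad\delta=\frac1{4k(n+1)},\qquad p=\frac k{8n}.$$

### 4.1 The Feasible Set

Consider the complete $M$-ary tree of depth $k$, with a unit vector labelling each non-root node. For a node $s$, let $w_s$ be the sum of the labels on the path to $s$. At the root, $w_s=0$.

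**Lemma 9.** *For some $M$ and some $d\le C_0k^2\ln n$, there is a labelling in $\mathbb R^d$ with these properties.*

*(a) The labels along each branch are orthonormal.*

*(b) If a branch has labels $u_1,\dots,u_k$ and shares exactly $i$ edges with the path to $s$, then $\sum_{j>i}\langle u_j,w_s\rangle^2\le1$.*

*(c) For every internal node and every $r\in\mathbb R^d$, at most $\delta M$ of its children have a label $u$ with $|\langle u,r\rangle|>\lambda|r|$.*

Fix this labelling and let $K$ be the convex hull of all the $w_s$. By (a), $|x|\le\sqrt k$ on $K$. Larger dimensions are handled by adding unused coordinates.

### 4.2 The Objective and Its Norm

Fix a branch with labels $u_1,\dots,u_k$. Set $u_0=0$ and $\rho_0\equiv1$. For $1\le j\le k$, define
$$\rho_j(x)=\langle u_j,x\rangle,\qquad y_j(x)=\rho_{j-1}(x)-\rho_j(x),\qquad a_j=\nabla y_j=u_{j-1}-u_j .$$
The norm of this branch is given by
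$$\|w\|^2=\sum_{j=1}^k\langle a_j,w\rangle^2+\frac{|w|^2}k .$$
By Cauchy–Schwarz, for all $\theta\in\mathbb R^k$ and $b\in\mathbb R^d$,
$$\Big\|\sum_j\theta_ja_j\Big\|_*\le|\theta|,\qquad\|b\|_*\le\sqrt k\,|b| .\tag{5}$$

Let $\Theta=\{\theta:1\ge\theta_1\ge\dots\ge\theta_k\ge0\}$ and
$$\Phi(y)=\max_{\theta\in\Theta}\Big\{\sum_j\theta_j\Big(y_j-\frac1k\Big)-\frac{|\theta|^2}{2k}\Big\},$$
with maximizer $\theta(y)$. Let $\omega(r)=\sqrt{1+|r|^2}-1$. We define a chain $N$, a wall $W$, and their smoothed maximum $F$:
$$N(x)=\Phi(y(x)),\qquad W(x)=\min_{\zeta\in\mathbb R^k}\Big\{\omega\Big(x-\sum_j\zeta_ju_j\Big)+\lambda\sum_j|\zeta_j|\Big\},$$
$$F(x)=\max_{\mu\in[0,1]}\Big\{\mu N(x)+(1-\mu)W(x)-\frac{\mu^2}2\Big\}.$$
The last maximum is attained at $\mu(x)=\operatorname{clip}(N(x)-W(x))$, where clip is the projection onto $[0,1]$.

The chain is small only if $x$ is correlated with labels deep in the branch. The wall masks the chain whenever $x$ is so large in unexplored directions that chance correlations would expose those labels. Its form is a smoothed square-root Lasso (Belloni, Chernozhukov and Wang 2011), which ignores any label weakly correlated with the residual.

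**Lemma 10.** *For every branch, the following hold.*

*(a) $K$ has diameter at most $7$ in $\|\cdot\|$. On $K$, we have $\rho_j\ge-1$ for all $j$, and $N\le2$.*

*(b) $F$ is convex and differentiable, $\|\nabla F\|_*\le\sqrt k$, and $\|\nabla F(x)-\nabla F(x')\|_*\le5k\|x-x'\|$.*

*(c) If $x\in K$ and $\rho_{k/4}(x)\le1/8$, then $F(x)-\min_KF\ge1/16$.*

### 4.3 The Oracle

Let $P_i$ be the standard orthogonal projection onto $\{u_1,\dots,u_i\}^\perp$. Call $x$ *$i$-generic* if
$$|\langle u_j,x\rangle|\le\lambda|P_ix|\qquad\text{for all }j>i .$$
Every point is $k$-generic. Let $\ell(x)$ be the least $i\ge0$ for which $x$ is $i$-generic.

For $i<k$, we approximate $\nabla F$ using only $u_1,\dots,u_i$. Define $W_i$ like $W$, but with $\zeta_j=0$ for $j>i$. Put
$$y^i=(y_1,\dots,y_i,\rho_i,0,\dots,0),\qquad\theta^i=\theta(y^i),\qquad\mu^i=\operatorname{clip}(\Phi(y^i)-W_i),$$
$$\Gamma_i(x)=\mu^i\sum_{j\le i}\theta^i_ja_j+(1-\mu^i)\nabla W_i(x).$$
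Also put $\Gamma_k=\nabla F$. The problem attached to the branch is
$$f=\varepsilon F,\qquad g(x,Z)=\varepsilon\Big[\Gamma_{\ell(x)}(x)+\frac Zp\big(\nabla F(x)-\Gamma_{\ell(x)}(x)\big)\Big],\qquad Z\sim\text{Bernoulli}(p).\tag{6}$$

**Lemma 11.** *Let $i<k$, and let $x\in K$ be $i$-generic.*

*(a) $\|\nabla F(x)-\Gamma_i(x)\|_*\le2$.*

*(b) Let $z\in\{0,1\}$. Any other branch that has the same first $i+z$ edges, and for which $x$ is also $i$-generic, gives the same value of $g(x,z)$.*

### 4.4 Proof of Theorem 8

We first check the assumptions. By Lemma 10, the norm $\|\cdot\|/7$ is admissible. In it, $f$ has smoothness constant at most $245k\varepsilon\le L$ and gradient norm at most $7\varepsilon\sqrt k\le L$. The oracle (6) is unbiased. By Lemma 11(a), its variance in the dual of this norm is at most $196\varepsilon^2(1-p)/p\le\sigma^2$. So every branch gives an $(L,\sigma)$-problem on the same set $K$.

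Draw the branch uniformly at random. It suffices to bound the average error of a deterministic method, since we may condition on its random seed. Let
$$i_0=0,\qquad i_t=\min\{k,Z_1+\dots+Z_t\}.$$

We define a simulated run, with queries $x_1,\dots,x_n$ and output $x_{n+1}$. At step $t$, consider the branches that share their first $i_t$ edges with the true one and for which $x_t$ is $i_{t-1}$-generic. By Lemma 11(b), they all give the same value of $g(x_t,Z_t)$; this is trivial if $i_{t-1}=k$. Return that value, or $0$ if there is no such branch.

Condition on $Z_1,\dots,Z_n$. By construction, $x_t$ depends only on the first $i_{t-1}$ edges. Fix $j>i_{t-1}$ and condition further on the first $j-1$ edges. Then $r=P_{i_{t-1}}x_t$ is fixed, $u_j$ labels a uniformly random child, and $\langle u_j,x_t\rangle=\langle u_j,r\rangle$. By Lemma 9(c), the probability that $|\langle u_j,x_t\rangle|>\lambda|r|$ is at most $\delta$.

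Take a union bound over $t\le n+1$ and $j\le k$. With probability at least $3/4$, every $x_t$ is $i_{t-1}$-generic for the true branch. On this event, the simulated answers are the true ones, so the simulated run is the actual run.

Since $\mathbb E\,i_n\le k/8$, Markov's inequality gives $i_n<k/4$ with probability at least $1/2$. Both events hold with probability at least $1/4$, and then
$$\rho_{k/4}(\hat x)\le\lambda|\hat x|\le\lambda\sqrt k\le\tfrac18 .$$
By Lemma 10(c), the error is then at least $\varepsilon/16$. The average error is therefore at least $\varepsilon/64$. ∎

## 5 Discussion

Under bounded variance, the cube-root rate of stochastic FW is the best dimension-free rate available without knowledge of the norm. Faster methods must use the norm, a low dimension, or further structure in the set or the samples.

Our oracle makes rare, large errors, and $g(\cdot,z)$ need not be a gradient field. It remains open whether uniformly bounded noise, or convex sample losses, permit a better norm-free rate. It would also be useful to characterize $\mathcal E_n(K)$ for a given set $K$, and to close the logarithmic gap in Theorem 3(ii).

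## A Proof of Proposition 4

We apply the be-the-leader inequality (Kalai and Vempala 2005) over windows of length $h$ and then sum by parts. Summation by parts removes the lag of the tracking variable, as it does in two-timescale stochastic approximation (Mokkadem and Pelletier 2006; Dalal, Szörényi and Thoppe 2020).

Let $x^*$ minimize $f$ on $K$. Write $\Delta_t=f(x_t)-f(x^*)$, $\nabla_t=\nabla f(x_{t-1})$, $g_t=g(x_{t-1},Z_t)$ and $A_t=t(t+1)/2$. Smoothness and convexity give
$$\Delta_t\le(1-\alpha_t)\Delta_{t-1}+\alpha_t\langle\nabla_t,v_t-x^*\rangle+L\alpha_t^2/2 .$$
Multiplying by $A_t$ and summing, we get
$$A_n\Delta_n\le Ln+\sum_{t=1}^nt\langle\nabla_t,v_t-x^*\rangle .\tag{7}$$

Let $G_t=\sum_{s=1}^tsg_s=A_tm_t$ and $\psi_t=\max_{v\in K}\langle G_t,x^*-v\rangle\ge0$. Set both to zero for $t\le0$. Since $v_t$ attains the maximum defining $\psi_t$,
$$\langle G_t-G_{t-h},v_t-x^*\rangle\le\psi_{t-h}-\psi_t .$$
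Define
$$I_t=\{s\ge1:t-h<s\le t\},\qquad b_t=\sum_{s\in I_t}s,\qquad\bar g_t=\frac{G_t-G_{t-h}}{b_t}.$$
The ratio $b_t/t=\sum_{j=0}^{h-1}(1-j/t)_+$ is nondecreasing in $t$. Therefore,
$$\sum_{t=1}^nt\langle\bar g_t,v_t-x^*\rangle\le\sum_{t=1}^n\frac t{b_t}(\psi_{t-h}-\psi_t)\le0,\tag{8}$$
because every $\psi_t$ with $t\ge1$ has a nonpositive total coefficient.

We now compare $\nabla_t$ with $\bar g_t$. For $s\in I_t$ with $s<t$,
$$\|x_{t-1}-x_{s-1}\|\le1-\frac{A_{s-1}}{A_{t-1}}\le\frac{2(h-1)}t .$$
The errors $g_s-\nabla_s$ are martingale differences, and $\|\cdot\|_*$ comes from an inner product. So their weighted average over $I_t$ has mean square at most $\sigma^2t/b_t\le2\sigma^2/\min\{h,t\}$. It follows that, for $t,h\le n$,
$$t\,\mathbb E\|\nabla_t-\bar g_t\|_*\le2L(h-1)+\sqrt2\,\sigma n/\sqrt h .$$
Combining this with (7), (8), $\|v_t-x^*\|\le1$ and $A_n\ge n^2/2$ proves the first inequality.

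For the second, take $h=1$ if $\sigma\le L/n$, and $h=n$ if $L\le\sigma/\sqrt n$. Each choice gives at most $7r_n$. Otherwise, $h=\lceil(\sigma n/L)^{2/3}\rceil$ gives at most $11r_n$. ∎

## B Proofs of Proposition 5 and Corollary 7

**A regret bound.** Fix an admissible $H$ and a horizon $T$. Put $e_t=g_t-g_0$ and $Q=\sum_{t=1}^Te_t^\top H^{-1}e_t$. We claim that (3) satisfies, for every $x\in K$,
$$\sum_{t=1}^T\langle g_t,x_t-x\rangle\le\frac{d^{1/4}}{\sqrt2}\Big(\frac B2+\frac Q{2B}+\sqrt Q\Big).\tag{9}$$

The optimality condition for $x_{t+1}$ gives
$$2\eta\langle g_t,x_{t+1}-x\rangle\le\|x_t-x\|_{H_t}^2-\|x_{t+1}-x\|_{H_t}^2-\|x_{t+1}-x_t\|_{H_t}^2 .$$
By Young's inequality,
$$2\eta\langle e_t,x_t-x_{t+1}\rangle\le\eta^2e_t^\top H_t^{-1}e_t+\|x_{t+1}-x_t\|^2_{H_t}.$$
By the choice of $x_1$, we also have $\sum_t\langle g_0,x_t-x_{t+1}\rangle\le0$. Add these inequalities, and use $\|x_1-x\|_{H_0}\le1$ and $\sum_t\langle e_t,x_t-x\rangle^2\le Q$. This yields
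$$\sum_t\langle g_t,x_t-x\rangle\le\frac{1+Q/B^2}{2\eta}+\frac\eta2\sum_te_t^\top H_t^{-1}e_t .\tag{10}$$

Next,
$$B^{-2}e_t^\top H_t^{-1}e_t=1-\frac{\det H_{t-1}}{\det H_t}\le\ln\frac{\det H_t}{\det H_{t-1}}.$$
The admissible matrices form a convex set, on which $H_0$ maximizes $\ln\det$. First-order optimality thus gives $\operatorname{tr}(H_0^{-1}H)\le d$.

Let $E$ have columns $e_1,\dots,e_T$, and let $s_i$ be the singular values of $H_0^{-1/2}E$. Since $\ln(1+s^2)\le s$ for $s\ge0$,
$$\ln\frac{\det H_T}{\det H_0}=\sum_i\ln\Big(1+\frac{s_i^2}{B^2}\Big)\le\frac{\sum_is_i}B\le\frac{\|H_0^{-1/2}H^{1/2}\|_F\,\|H^{-1/2}E\|_F}B\le\frac{\sqrt{dQ}}B .$$
So the last sum in (10) is at most $B\sqrt{dQ}$. Substituting $\eta$ proves (9).

**Proof of Proposition 5.** Let $T=n-1$, and let $H$ be the problem's matrix. By Minkowski's inequality, $\mathbb E\|g_t-g_0\|_*^2\le(L+2\sigma)^2$, so $\mathbb EQ\le B^2$. The right side of (9) then has expectation at most $\sqrt2Bd^{1/4}$. By unbiasedness and convexity, the average iterate has expected error at most $\sqrt2Bd^{1/4}/T$. The claim follows from $T\ge n/2$. ∎

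**Proof of Corollary 7.** For the upper bound, note that $B_t$ is nondecreasing and is determined by past observations. Let $t_1$ be the first time with $B_t>0$, and let $t_{i+1}$ be the first time with $B_t>2B_{t_i}$. After each $t_i$, restart (3) with $g_0=0$ and $B=2B_{t_i}$.

Any single round $t$ contributes at most $B_t$ to the regret, so the rounds before $t_1$ contribute nothing. Taking the infimum over $H$ in (9), the rounds strictly between $t_i$ and $t_{i+1}$ contribute at most $2\sqrt2d^{1/4}B_{t_i}$. Since $\sum_{t_i\le n}B_{t_i}\le2B_n$, the total regret is at most $8d^{1/4}B_n$.

For the lower bound, let $k$ be the largest multiple of $4$ with $3C_0k^2\ln k\le d$. Apply Theorem 8 with $n=k^3$ and $L=\sigma=1$. On its problems, $\mathbb E\|g\|_*^2\le2$, so $\mathbb EB_n\le\sqrt{2n}$.

Averaging the plays of a learner with regret at most $\kappa B_n$ gives a norm-free method with error at most $\kappa\sqrt{2/n}$. By (4), this is at least $c/k$. Hence $\kappa\ge c\sqrt{k/2}$, and $k$ has order $\sqrt{d/\ln d}$. ∎

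## C Proof of Lemma 9

Let $M=n^b$ and $d=\lceil2048k^2\ln M\rceil$, where $b$ is a large absolute integer. Draw the labels from the root downwards. Given the earlier levels, each label is independently uniform on the unit sphere orthogonal to the labels of its ancestors. This ensures (a).

We use the following tail bound. Let $u$ be uniform on the unit sphere of a space of dimension $m\ge d/2$, and let $P$ be an orthogonal projection of rank $q$ in that space. Then
$$\mathbb P(|Pu|^2>t)\le2^{q/2}e^{-dt/8}.\tag{11}$$
To see this, write a standard Gaussian vector as $\xi=|\xi|u$. Then $m|Pu|^2=\mathbb E[|P\xi|^2\mid u]$. Jensen's inequality gives $\mathbb Ee^{m|Pu|^2/4}\le\mathbb Ee^{|P\xi|^2/4}=2^{q/2}$, and Markov's inequality gives (11).

For (b), condition on the labels of the branch. The vector $w_s-(u_1+\dots+u_i)$ has norm at most $\sqrt k$. If it is nonzero, its direction is uniform in $\{u_1,\dots,u_i\}^\perp$, by rotation invariance. By (11) with $t=1/k$, property (b) fails for this branch and node with probability at most $2^{k/2}M^{-256k}$. There are at most $2M^{2k}$ such pairs, so (b) fails with probability less than $1/4$.

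For (c), take a $(\lambda/2)$-net of the unit sphere with at most $(33k)^d$ points. It suffices to prove (c) for net points, with threshold $\lambda/2$. Fix a net point $r$ and an internal node, and condition on the labels on the path to that node.

By (11), each child independently has $|\langle u,r\rangle|>\lambda/2$ with probability at most $\sqrt2e^{-d\lambda^2/32}\le\sqrt2/M$. This is at most $\delta/2$ for large $b$. By Hoeffding's inequality and a union bound, (c) fails with probability at most
$$M^k(33k)^d\,e^{-M\delta^2/2}.$$
The quantities $k$, $1/\delta$ and $d/b$ are bounded by fixed powers of $n$, whereas $M=n^b$. So this probability is below $1/4$ for all $n\ge2$ once $b$ is large enough. A labelling with all three properties therefore exists. ∎

## D Proof of Lemma 10

We first record three properties of $\Phi$.

**(Φ1)** The maximizer $\theta(y)$ is the Euclidean projection of $ky-\mathbf 1$ onto $\Theta$. Hence $\nabla\Phi(y)=\theta(y)\in[0,1]^k$ and $|\theta(y)-\theta(y')|\le k|y-y'|$.

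**(Φ2)** The set $\Theta$ is the convex hull of the vectors $(1,\dots,1,0,\dots,0)$, including $0$. Hence $0\le\Phi(y)\le\max_{0\le j\le k}(y_1+\dots+y_j)$.

**(Φ3)** Suppose $y_j\le1/k$ for all $j>i$. Then $\theta_j(y)=0$ for $j>i$, and replacing these $y_j$ by $0$ changes neither $\Phi$ nor $\theta$. Indeed, zeroing a nonzero tail of $\theta$ keeps it in $\Theta$ and strictly increases the objective.

(a) Let the path to $s$ share exactly $i$ edges with the branch. By Lemma 9, $\rho_j(w_s)=1$ for $j\le i$, and the remaining $\rho_j(w_s)$ form a vector of norm at most $1$. Thus $\rho_j(w_s)\ge-1$. Moreover, $y(w_s)$ is a coordinate vector or zero, plus a vector of norm at most $2$.

Since $\rho_j$ and $y$ are affine, $\rho_j\ge-1$ and $|y|\le3$ throughout $K$. For $x,x'\in K$, we get
$$\|x-x'\|^2=|y(x)-y(x')|^2+|x-x'|^2/k\le36+4<49 .$$
Finally, $y_1+\dots+y_j=1-\rho_j\le2$, so (Φ2) gives $N\le2$.

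(b) The function $N$ is convex, with $\nabla N=\sum_j\theta_ja_j$. By (5) and (Φ1), $\|\nabla N\|_*\le\sqrt k$, and $\nabla N$ is $k$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$.

In the standard norm, $\omega$ is convex, $1$-Lipschitz and $1$-smooth. The wall $W$ is its infimal convolution with a convex function, so it has the same three properties. Its gradient is $\nabla\omega$ evaluated at the optimal residual. By (5) and $|w|\le\sqrt k\|w\|$, the two bounds on $\nabla N$ also hold for $\nabla W$.

The function $F$ is a maximum of convex functions, and its maximizer $\mu$ is unique. It is therefore convex and differentiable, with
$$\nabla F=\mu\nabla N+(1-\mu)\nabla W .$$
This gives $\|\nabla F\|_*\le\sqrt k$. Also, $\mu$ is $2\sqrt k$-Lipschitz and $\|\nabla N-\nabla W\|_*\le2\sqrt k$. So $\nabla F$ has Lipschitz constant at most $k+4k$.

(c) Let $x^\circ=\sum_j(1-j/k)u_j$. This is the average of the points $w_s$ at depths $0,\dots,k-1$ of the branch, so $x^\circ\in K$. Every $y_j(x^\circ)$ equals $1/k$, so $N(x^\circ)=0$. Choosing $\zeta_j=1-j/k$ gives $W(x^\circ)\le\lambda k/2=1/16$. Since $W\ge0$, we have $F(x^\circ)=W(x^\circ)\le1/16$.

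Now let $\rho_{k/4}(x)\le1/8$. Taking $\theta$ to be the indicator of the first $k/4$ coordinates gives
$$N(x)\ge1-\rho_{k/4}(x)-\tfrac14-\tfrac18\ge\tfrac12 .$$
Taking $\mu=1/2$ then gives $F(x)\ge1/8$. ∎

## E Proof of Lemma 11

We first show that the wall ignores the labels after $u_i$. Let $\zeta$ attain $W_i(x)$, and let $r=x-\sum_{j\le i}\zeta_ju_j$. Then $|r|\ge|P_ix|$. For $j>i$, genericity gives
$$|\langle u_j,\nabla\omega(r)\rangle|=\frac{|\langle u_j,x\rangle|}{\sqrt{1+|r|^2}}\le\lambda .$$
This is the optimality condition for $\zeta_j=0$ in the convex problem defining $W(x)$. Hence
$$W(x)=W_i(x)\ge\omega(P_ix),\qquad\nabla W(x)=\nabla W_i(x).\tag{12}$$

(a) We distinguish two cases.

*Case 1: $|P_ix|>3$.* By (12), $W(x)>\sqrt{10}-1>2$. Lemma 10(a) gives $N(x)\le2$. The partial sums of $y^i$ are of the form $1-\rho_j$ or $1$, so (Φ2) gives $\Phi(y^i)\le2$ as well. Hence $\mu=\mu^i=0$, and
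$$\nabla F(x)=\Gamma_i(x)=\nabla W_i(x).$$

*Case 2: $|P_ix|\le3$.* Now $|\rho_j(x)|\le3/(8k)$ for $j>i$, so $y_j(x)<1/k$ for $j>i+1$. By (Φ3), we may compute $N(x)$ and $\theta=\theta(y(x))$ from the vector $(y_1,\dots,y_{i+1},0,\dots,0)$, and $\theta_j=0$ for $j>i+1$.

This vector differs from $y^i$ only in coordinate $i+1$, by $|\rho_{i+1}(x)|\le3/(8k)$. So (Φ1) and (12) give
$$|\theta-\theta^i|\le\frac38,\qquad|\mu-\mu^i|\le\frac3{8k}.$$
Next, write
$$\nabla F-\Gamma_i=\mu\Big(\theta_{i+1}a_{i+1}+\sum_{j\le i}(\theta_j-\theta_j^i)a_j\Big)+(\mu-\mu^i)\Big(\sum_{j\le i}\theta^i_ja_j-\nabla W\Big).$$
By (5) and $k\ge4$, the dual norm of this vector is at most $1+\frac38+\frac3{8k}\cdot2\sqrt k\le2$.

(b) Let $i'\le i$. Since $|P_{i'}x|\ge|P_ix|$, the conditions for $i'$-genericity with index $j>i$ hold automatically. So $\ell(x)\le i$ is determined by $x$ and $u_1,\dots,u_i$. The same is then true of $g(x,0)=\varepsilon\Gamma_{\ell(x)}(x)$.

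Which of the two cases applies is also determined by $x$ and $u_1,\dots,u_i$. In each case, we expressed $\nabla F(x)$ through $x$ and $u_1,\dots,u_{i+1}$ alone. By (6), these determine $g(x,1)$. ∎
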